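# The price of computation under heredity: a polynomial gap for high dimensional interaction models

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for regression with interactions impose heredity: an interaction may be present only together with both of its main effects. With $k$ main effects and $m$ interactions among $p$ predictors, heredity lowers the attainable error from $m\log p/n$ to $(k\log p+m\log k)/n$. When $p$ is exponential in a power of $n$, the gain can be a power of $n$. We show, under a subexponential planted subgraph conjecture, that no polynomial time estimator obtains more than a constant factor of this gain. The result concerns a family of tree structured designs on which the problem without heredity has no computational gap. It holds even if the main effects are any fixed multiple of the interactions in size. On the hard instances exhaustive search identifies every relevant predictor, while efficient methods cannot find one. For tractable convex criteria the error bound persists however strong the signal is. The proof uses a reduction that accumulates hardness over the levels of the tree, which allows the sample size to be polylogarithmic in $p$.

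*Key words:* Heredity; Interactions; Minimax rates; Average-case reductions; Variable selection

## 1 Introduction

A large literature is devoted to fitting the interaction model

$$Y_i=\sum_{j=1}^p f_j(X_{ij})+\sum_{j<j'}f_{jj'}(X_{ij},X_{ij'})+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

when $p$ is much larger than $n$. Most proposals assume strong heredity, meaning that $f_{jj'}\ne0$ implies $f_j\neq0$ and $f_{j'}\ne0$. Examples are the methods of Zhao *et al.* (2009), Choi *et al.* (2010), Bien *et al.* (2013) and Lim and Hastie (2015), and the non-linear VANISH method of Radchenko and James (2010). The hope is to gain accuracy from the assumption while keeping the computation feasible.

The statistical gain is understood. Suppose there are $k$ main effects and $m\ge k$ interactions, each with a bounded number of parameters. Without heredity, each interaction must be located among about $p^2$ candidates, and the error is of order

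$$\frac{m\log p}{n}.\tag{2}$$

With heredity, only $k$ predictors must be located, and exhaustive search has error of order at most

$$\frac{k\log p+m\log k}{n}.\tag{3}$$

Ye and Yang (2019) determine the minimax rates in the linear case. She *et al.* (2018) show that convex criteria of the VANISH type attain (2), which is optimal up to logarithmic factors. However, the logarithm is that of $p$, and Radchenko and James allow $p$ to be nearly $\exp(n^{3/5})$. In such dimensions (2) and (3) can differ by a power of $n$. We ask whether any efficient method can recover the difference.

The usual hardness arguments do not answer this. Reductions from planted graph problems to Gaussian matrix models (Ma and Wu, 2015; Brennan *et al.*, 2018) transfer directly to regression when $n$ exceeds the number of candidate terms in use. This limits the resulting gap to a factor of order $\log n$. Zhang *et al.* (2014) obtain large gaps from ill conditioned designs, for estimators that must return sparse coefficients. There, however, ordinary sparse regression is already hard, so the difficulty cannot be attributed to heredity.

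We give a family of designs on which three statements hold together.

1. Without heredity, the minimax rate is (2), and a polynomial time estimator attains it.
2. With heredity, exhaustive search attains (3), which is smaller by a power of $n$.
3. With heredity, the best rate attainable in polynomial time is still (2).

The first two statements are unconditional. The third assumes Conjecture 1 below, and covers all polynomial time estimators, whatever the form of their output. To our knowledge it is the first polynomial computational gap for heredity obtained by reduction.

The idea is to write the index of each relevant predictor as a word of $L$ digits and to conceal one digit at a time. Given the earlier digits, the next one has few possible values. The corresponding regression problem is low dimensional and can be generated from a small planted graph. Each digit conceals signal energy of order $\log n$ per interaction, and these amounts add up to order $\log p$.

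Several ingredients are borrowed. We turn binary entries into Gaussian ones with the rejection kernels of Ma and Wu (2015) and Brennan *et al.* (2018). We restore white noise after a linear map as in Brennan and Bresler (2020). The comparison of successive levels is the hybrid argument of cryptography, used on trees by Goldreich *et al.* (1986). Our efficient estimator is an instance of model based hard thresholding (Baraniuk *et al.*, 2010; Blumensath, 2011).

Section 2 describes the design, the estimators and the reduction. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

## 2 Methodology

### 2.1 Models and Design

The errors in (1) are independent $N(0,1)$ variables, independent of the design. Let $\psi_r(x)=\sqrt2\cos(\pi rx)$ on $[0,1]$, and write $\psi=\psi_1$. Main effects lie in the span of $\psi_1,\dots,\psi_d$, and interactions in the span of their $d^2$ tensor products. We assume $k\le m\le k(k-1)/2$ and $d^2\le\log p$.

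Let $\mathcal S$ be the class of regression functions with at most $k$ main effects and at most $m$ interactions. Let $\mathcal H\subset\mathcal S$ consist of those that obey strong heredity. We write $\mathbf f\in\mathbb R^n$ for the values of $f$ at the design points, and $\|\cdot\|$ for the Euclidean or operator norm. An estimator may return any vector $\widehat{\mathbf f}$, and its loss is $\|\widehat{\mathbf f}-\mathbf f\|^2/n$.

Running time counts elementary real operations and draws from explicit univariate densities. Polynomial time means polynomial in $n$, $p$ and $\log(2+\|\mathbf Y\|)$.

The *tree design* with branching number $Q\geq2$ and depth $L$ has $p=Q^L$ predictors, indexed by the words $j\in[Q]^L$, where $[Q]=\{1,\dots,Q\}$. Write $j|\ell$ for the first $\ell$ digits of $j$. Independently for each observation, draw a level $\ell_i$ uniformly from $[L]$ and independent uniform variables $U_{iv}\in[0,1]$ for $v\in[Q]^{\ell_i}$. Then set

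$$X_{ij}=U_{i,\,j|\ell_i}.$$

One may think of the predictors as the leaves of a taxonomy, with each observation recorded at a random resolution. Every predictor is uniform, and predictors with different first digits are independent. The population Gram matrix of all the basis functions has smallest eigenvalue at least $1/L$. For $L=1$ all predictors are independent. Almost surely, $\ell_i$ and the $U_{iv}$ can be read off the $i$th row.

### 2.2 Two Estimators

The *exhaustive estimator* fits least squares for every choice of $k$ predictors and $m$ pairs among them, and keeps the best fit.

Our second estimator ignores heredity. For each level $\ell$, take the following functions, each multiplied by $\sqrt L\,1\{\ell_i=\ell\}$:

- the constant $1$;
- $\psi_r(U_{iv})$ for $v\in[Q]^\ell$ and $r\le2d$;
- $\psi_r(U_{iv})\psi_s(U_{iw})$ for $v<w$ in $[Q]^\ell$, ordered lexicographically, and $r,s\le d$.

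These features are orthonormal in the population. Let $\Psi$ be their $n$-row matrix, divided by $\sqrt n$.

Call each word $v$ and each pair $(v,w)$ a *site*. The parent of a site is obtained by deleting the last digit of its word or words, provided that the result is a site of the same kind. This defines a forest. A *chain* is a downward path in the forest. A *chain vector* has the same block of coefficients at every site of one chain and vanishes elsewhere. Let $\mathcal M$ consist of the sums of at most $9m$ chain vectors on disjoint chains, with arbitrary coefficients on the $L$ constants.

**Chain Algorithm**

0. Set $\theta=0$.
1. Replace $\theta$ by a point of $\mathcal M$ nearest to $\theta+\Psi^T(\mathbf Y/\sqrt n-\Psi\theta)$.
2. After $\lceil\log_2(n+\|\mathbf Y\|)\rceil$ repetitions of Step 1, return $\sqrt n\,\Psi\theta$.

### 2.3 From Planted Subgraphs to Regression

Let $H$ be a known graph with vertex set $[k]$ and $m$ edges. An instance of the *planted subgraph problem* $\mathrm{PS}(H,N,\kappa)$ consists of one binary $N\times N$ table $T_{uv}$ for each edge $uv$.

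- Under the null, all entries are independent Bernoulli$(\kappa)$, where $0<\kappa<1$.
- Under the alternative, hidden labels $c_1,\dots,c_k$ are also drawn independently and uniformly from $[N]$, and every entry $T_{uv}(c_u,c_v)$ is set to one.

The *advantage* of a test is its acceptance probability under the alternative minus that under the null. For complete $H$ and $\kappa=1/2$, this is the multipartite planted clique problem.

We now define the hard regression functions. Fix disjoint sets $B_1,\dots,B_k\subset[Q]$ of size $q=\lfloor Q/k\rfloor$. Draw words $a_u$ uniformly from $B_u^L$, independently of each other and of the design. For $\mu>0$ and $\nu\ge0$, put

$$f_a(x)=\sqrt{\frac L{4n}}\left\{\nu\sum_{u=1}^k\psi(x_{a_u})+\mu\sum_{uv\in H}\psi(x_{a_u})\psi(x_{a_v})\right\}.\tag{4}$$

If $\nu>0$ then $f_a\in\mathcal H$. The relevant predictors are independent, so the terms of (4) are orthogonal.

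For $0\le h\le L$, let $P_h$ be the law of $(X,\mathbf Y)$, averaged over $a$, when

$$Y_i=\sqrt2\,f_a(X_i)\,1\{\ell_i\le h\}+\epsilon_i.$$

Thus $P_0$ is pure noise and $P_L$ is a regression model. The factor $\sqrt2$ will allow us to split the data.

Let $\phi_\mu$ denote the $N(\mu,1)$ density. Define the densities

$$g_1=\min(\omega\phi_\mu,\ \phi_0/\kappa),\qquad g_0=\frac{\phi_0-\kappa g_1}{1-\kappa},$$

where $\omega\ge1$ is chosen so that $g_1$ integrates to one.

The following algorithm takes tables $T$ and a level $h\in[L]$. It builds a vector $Z$ with a single coordinate $(u,b)$ for each $b\in B_u$, and a pair coordinate $(uv,b,b')$ for each edge $uv$ and each $(b,b')\in B_u\times B_v$.

**Reduction Algorithm**

1. Draw independent uniform injections $\iota_u:[N]\to B_u$.
2. Draw $Z_{(uv,\iota_u(c),\iota_v(c'))}$ from $g_{T_{uv}(c,c')}$, and every other pair coordinate from $N(0,1)$. Draw $Z_{(u,b)}$ from $N(\nu,1)$ if $b$ is in the image of $\iota_u$, and from $N(0,1)$ otherwise. All these draws are independent.
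3. Draw the design $X$ and the prefixes $a_u|(h-1)$. For $b\in B_u$, let $w(u,b)$ be the prefix of $a_u$ followed by the digit $b$.
4. Form a matrix $\Phi$ with columns indexed like $Z$. Row $i$ is zero unless $\ell_i=h$. In that case its entries are $\sqrt{L/(2n)}$ times
$$\psi(U_{i,w(u,b)})\quad\text{and}\quad\psi(U_{i,w(u,b)})\,\psi(U_{i,w(v,b')}),$$
for single and pair coordinates respectively.
5. Let $G_i=\sqrt2f_a(X_i)1\{\ell_i<h\}$, which depends on $a$ only through the prefixes. If $\|\Phi\|\le1$, draw $\xi\sim N(0,I-\Phi\Phi^T)$ and return $X$ with $\mathbf Y=G+\Phi Z+\xi$. Otherwise return $X$ with $\mathbf Y=0$.

The matrix $\Phi$ has at most $Q^2$ columns, however large $p=Q^L$ is. This is why a small sample suffices.

## 3 Theory

All limits are taken as $k\to\infty$, with the other quantities depending on $k$. The letter $C$ denotes absolute constants.

### 3.1 Unconditional Results

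**Theorem 1** *The following bounds hold with probability tending to one, uniformly over the stated class.*

*(a) For any design and $f\in\mathcal H$, the exhaustive estimator has loss at most $C\{k\log p+m(d^2+\log k)\}/n$.*

*(b) For the tree design with $n\ge CLm^2d^2\log p$ and $f\in\mathcal S$, the Chain Algorithm has loss at most $Cm\log p/n$. It runs in polynomial time.*

The next theorem is our main tool.

**Theorem 2** *Let $0<\eta<1$, and suppose that*

$$\frac{\mu^2}2+\mu\sqrt{2\log\frac m\eta}\le\log\frac1\kappa,\qquad q\ge\frac{2kN^2e^{\nu^2}}{\eta^2},\qquad n\ge12LQ^2\log\frac{Q^2}\eta.\tag{5}$$

*Then the output of the Reduction Algorithm is within total variation distance $3\eta$ of $P_{h-1}$ under the null, and of $P_h$ under the alternative. Consequently, a test of $P_0$ against $P_L$ with advantage $\alpha$ yields a test for $\mathrm{PS}(H,N,\kappa)$ with advantage at least $\alpha/L-6\eta$. The additional running time is polynomial in $n$ and $p$.*

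### 3.2 The Hardness Assumption

Fix $\delta\in(0,1)$ and an integer $A\ge80/\delta$, and put

$$m=\lfloor k^{2-\delta}\rfloor,\qquad N=k^A,\qquad\kappa=N^{-\delta/10}.\tag{6}$$

**Conjecture 1** *There are a constant $c\in(0,1]$ and graphs $H_k$, with $k$ vertices, $m$ edges and minimum degree tending to infinity, that have the following property. Every randomized algorithm that is given $H_k$ and runs in time $\exp(k^c)$ has advantage at most $k^{-c}$ for $\mathrm{PS}(H_k,N,\kappa)$, for all large $k$.*

A single pair $(\delta,A)$ suffices for a polynomial gap. The natural candidate for $H_k$ is a random graph, all of whose small subgraphs are sparse enough to occur in the null tables as well.

The conjecture is a multipartite, subexponential form of the log-density barrier of Bhaskara *et al.* (2010). Related assumptions appear in Chlamtáč *et al.* (2017) and Abram *et al.* (2023), and Fu and Sohn (2026) prove low-degree estimation bounds at the log-density threshold. We do not know how to derive Conjecture 1 from the planted clique conjecture. It is supported by the following standard calculation.

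**Proposition 1** *Under (6), let $H$ be a uniformly random graph with $k$ vertices and $m$ edges. With probability tending to one, every polynomial in the table entries that has degree at most $k^{\delta/2}/2$ and unit null variance has means under the two hypotheses that differ by $O(N^{-1/2})$.*

### 3.3 The Computational Barrier

Fix an integer $\rho\ge1$, which will be the ratio of the size of a main effect to that of an interaction. In addition to (6), set

$$Q=N^{\rho^2+4},\qquad n=Q^3,\qquad\mu^2=\frac{\delta\log N}{20},\qquad\nu=\rho\mu,\qquad\gamma=\frac{\delta}{20(\rho^2+4)}.\tag{7}$$

Then $L\mu^2=\gamma\log p$. For $L\le\sqrt k$ and large $k$, the sample size condition of Theorem 1(b) holds.

**Theorem 3** *Consider the tree design under (6) and (7), with $1\le L\le\sqrt k$.*

*(a) For every estimator there are functions in $\mathcal S$ at which its loss is at least $\gamma m\log p/(5n)$, with probability tending to one.*

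*Now assume Conjecture 1, let $L\le k^{c/2}$, and draw the regression function $f_a\in\mathcal H$ from (4) with $H=H_k$. Each of the following holds with probability tending to one.*

*(b) Every polynomial time estimator satisfies*

$$\frac{\|\widehat{\mathbf f}-\mathbf f_a\|^2}n\ \ge\ (1-o(1))\frac{\|\mathbf f_a\|^2}n\ \ge\ \frac{\gamma\, m\log p}{5n}.$$

*(c) Every polynomial time procedure that selects at most $p^{\gamma/300}$ predictors misses all of $a_1,\dots,a_k$. In contrast, least squares over the family (4) recovers all of them.*

Together with Theorem 1(b), this shows that three rates coincide at $m\log p/n$: the minimax rate without heredity, the polynomial time rate without heredity, and the polynomial time rate with heredity. Comparison with Theorem 1(a) gives the gap.

**Corollary 1** *Assume Conjecture 1, and take $L=\lfloor k^{c/2}\rfloor$ and $d^2\le\log k$. For some $\varepsilon>0$, the best polynomial time rate over $\mathcal H$ exceeds the minimax rate over $\mathcal H$ by a factor of at least $n^\varepsilon$.*

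Indeed, the ratio of the two bounds is at least a constant times $\min(m/k,L)$, and $n$ is a fixed power of $k$.

The case $L=1$ concerns independent predictors. With $d=1$ the ratio is then at least $\delta A/C$, which is arbitrarily large if the conjecture holds for all large $A$. This remains true after appending polynomially many independent noise predictors, so that $p>n$.

The signals in Theorem 3 are weak. For convex criteria, increasing their strength does not help. Let $\Omega_X$ be a closed proper convex penalty on the fitted values, which may depend on the design. Call it *tractable* if

$$\tfrac12\|\mathbf Y-\mathbf g\|^2+\lambda\,\Omega_X(\mathbf g)\tag{8}$$

can be minimized in polynomial time for every $\lambda>0$.

**Corollary 2** *In the setting of Theorem 3(b), let the regression function be $tf_a$, where $1\le t\le e^n$. Suppose that $t$ and $\lambda$ are computable from the design in polynomial time. For every tractable penalty, the minimizer of (8) has loss at least $\gamma m\log p/(5n)$ with probability tending to one. If $t\ge n$, however, the Chain Algorithm followed by thresholding and a least squares refit has loss $O_p(md^2/n)$.*

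Thus a refit, as Radchenko and James recommend, achieves something here that no tractable convex penalty can.

A smaller gap follows from planted clique alone. The assumption below is a multipartite, small advantage version of the quasi-polynomial hypothesis of Manurangsi *et al.* (2021).

**Corollary 3** *Let $H$ be the complete graph on $k=\lceil\log^2N\rceil$ vertices. Suppose that every algorithm with running time $N^{o(\log N)}$ has advantage $O(1/\log N)$ for $\mathrm{PS}(H,N,1/2)$. Then there are tree designs on which every polynomial time estimator misses the minimax rate over $\mathcal H$ by a factor of order at least $\log n/(\log\log n)^3$.*

## 4 Discussion

Heredity lets many weak interactions pool their evidence about a shared predictor. Our results say that this pooling can be computationally infeasible, even when each interaction has squared norm of the same order as the usual selection threshold $\log p/n$.

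The conclusions have three limits. First, the computational statements are conditional. Proposition 1 is evidence for Conjecture 1 and not a proof of it. Second, the exponent in Corollary 1 is small, and we have not tried to optimize it. Third, the polynomial gap uses a deep tree, in which neighbouring predictors are strongly dependent. Theorems 1(b) and 3(a) show that this dependence creates no gap for ordinary sparse estimation. Still, a reduction giving a polynomial gap for independent predictors remains open.

## A Proof of Theorem 1

We use two standard inequalities. The first is $P(\chi^2_D\ge2D+3x)\le e^{-x}$. The second is a form of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Let $S$ be a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $R$, with $ES=\beta I$. For $0<s\le1$,

$$\max\big[P\{\lambda_{\max}(S)\ge(1+s)\beta\},\ P\{\lambda_{\min}(S)\le(1-s)\beta\}\big]\le De^{-s^2\beta/(3R)}.\tag{9}$$

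**Part (a).** The search is over at most $p^kk^{2m}$ subspaces $W$, each of dimension at most $2md^2$. One of them, $W^*$, contains $\mathbf f$. Comparing residual sums of squares gives

$$\|\widehat{\mathbf f}-\mathbf f\|\le2\max_W\|\Pi_{W+W^*}\boldsymbol\epsilon\|,$$

where $\Pi$ denotes orthogonal projection. The chi-square inequality and a union bound give the result.

**Part (b).** We proceed in four steps.

*Representation.* A main effect is a chain vector. An interaction $f_{jj'}$ is a chain vector on the levels at which $j|\ell\ne j'|\ell$. On the earlier levels it equals $f_{jj'}(U,U)$ with $U=U_{i,j|\ell}$. This is a cosine polynomial of degree at most $2d$, so it contributes one more chain vector and some constants. Hence $\mathbf f=\sqrt n\,\Psi\theta^*$, where $\theta^*$ is a sum of constants and $s\le3m$ chain vectors.

Partition the union of these $s$ chains into maximal connected pieces on which the set of covering chains does not change. Each piece is a chain on which $\theta^*$ is constant. The lowest site of a piece is of one of three kinds: the bottom of an original chain, the parent of the top of an original chain, or a site with at least two children in the union. There are at most $s$ sites of each kind, in the last case because the union has at most $s$ leaves. So there are at most $9m$ pieces, and $\theta^*\in\mathcal M$.

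*Projection.* Projecting $z$ onto $\mathcal M$ amounts to choosing at most $9m$ disjoint chains $J$ to maximize $\sum_J\|\sum_{x\in J}z_x\|^2/|J|$. Working upwards, compute for each site $x$ and each budget of chains the best value in the subtree of $x$. Either $x$ is uncovered, or it is the top of a chain ending at some site of its subtree. In each case the remaining budget is divided among disjoint subtrees by a knapsack recursion. A last such recursion combines the trees of the forest. There are at most $2p^2$ sites, so this takes polynomial time.

*Isometry.* The set $\mathcal M$ is a union of at most $\exp(Cm\log p)$ subspaces. Let $V$ be a sum of three of them. Then $\dim V\le54md^2+L\le Cm\log p$. At each level, $V$ involves at most $55md^2$ features, whose squares are at most $4L$. Apply (9) on $V$ with $\beta=1$, $s=1/4$ and $R=220Lmd^2/n$. By a union bound, with probability tending to one,

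$$\|\Pi_V(\Psi^T\Psi-I)\Pi_V\|\le\tfrac14\quad\text{for all }V.\tag{10}$$

Given (10), the chi-square inequality shows that $\max_V\|\Pi_V\Psi^T\boldsymbol\epsilon\|^2\le Cm\log p$ with probability tending to one.

*Iteration.* Suppose that Step 1 maps $\theta$ to $\theta'$ by projecting $z$. Choose $V$ containing $\theta$, $\theta'$ and $\theta^*$. The inequality $\|\theta'-z\|\le\|\theta^*-z\|$ gives

$$\|\theta'-\theta^*\|\le2\|\Pi_V(z-\theta^*)\|\le\tfrac12\|\theta-\theta^*\|+C\sqrt{m\log p/n}.$$

By (10), $\|\theta^*\|\le2(\|\mathbf Y\|+\|\boldsymbol\epsilon\|)/\sqrt n$. Also $\|\boldsymbol\epsilon\|\le n$ with probability tending to one. The final iterate therefore satisfies

$$\|\theta-\theta^*\|^2\le Cm\log p/n.\tag{11}$$

Applying (10) once more bounds the loss. ∎

## B Proof of Theorem 2

For $b=(b_1,\dots,b_k)\in\prod_uB_u$, let $\zeta_b$ equal $\nu$ at the coordinates $(u,b_u)$, $\mu$ at the coordinates $(uv,b_u,b_v)$, and zero elsewhere. We first show that $Z$ is within $\eta$ of $N(0,I)$ under the null. Under the alternative, we show that it is within $2\eta$ of the mixture of $N(\zeta_b,I)$ over uniform $b$.

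*Pair coordinates.* Since $\kappa g_1+(1-\kappa)g_0=\phi_0$, each unplanted table entry produces an exact $N(0,1)$ variable. Under the null, the pair coordinates are thus standard normal and independent of the injections.

Under the alternative, put $b_u=\iota_u(c_u)$. These digits are independent and uniform. Given the injections and the labels, the pair coordinates are independent. They have density $g_1$ at the $m$ positions $(uv,b_u,b_v)$ and $\phi_0$ elsewhere, so their conditional law depends only on $b$. Because $g_1\ge\min(\phi_\mu,\phi_0/\kappa)$, the total variation distance between $g_1$ and $\phi_\mu$ is at most

$$P\{\mu W+\mu^2/2>\log(1/\kappa)\}\le\eta/m,\qquad W\sim N(0,1),$$

by the first condition in (5). Replacing $g_1$ by $\phi_\mu$ at all $m$ positions costs at most $\eta$.

*Single coordinates.* Consider $R$ independent standard normal variables, of which a uniformly random subset of size $r$ is shifted by $\nu$. Let $I$ and $I'$ be independent copies of that subset. The chi-square divergence from the unshifted law satisfies

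$$1+\chi^2=Ee^{\nu^2|I\cap I'|}=E\sum_{J\subset I\cap I'}(e^{\nu^2}-1)^{|J|}\le\Big(1+\frac rRe^{\nu^2}\Big)^r\le\exp\Big(\frac{r^2e^{\nu^2}}R\Big).$$

Under the null, apply this in each block with $(r,R)=(N,q)$. Under the alternative, condition on $b$. The coordinate $(u,b_u)$ is shifted as required. The rest of the image of $\iota_u$ is a uniform subset of $B_u\setminus\{b_u\}$, independent of the pair coordinates, so the bound applies with $(r,R)=(N-1,q-1)$.

In both cases, multiplying over the $k$ blocks and using (5) gives $1+\chi^2\le e^{\eta^2}$. Removing the unwanted shifts therefore costs at most $\sqrt{\chi^2}/2\le\eta$. This proves both claims about $Z$.

*The linear map.* Given the prefixes, the words $w(u,b)$ are distinct. Hence $E\Phi^T\Phi=I/2$. The rows of $\Phi$ are conditionally independent, and their squared norms are at most $2LQ^2/n$. By (9) with $s=1$ and the third condition in (5), $P(\|\Phi\|>1)\le\eta$.

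The vector $Z$ is independent of the design and the prefixes. If $\|\Phi\|\le1$ and $Z\sim N(\zeta,I)$, the output is conditionally $N(G+\Phi\zeta,I)$. For $\zeta=0$, this is the conditional law under $P_{h-1}$. For $\zeta=\zeta_b$, regard $b_u$ as the $h$th digit of $a_u$. Then

$$(\Phi\zeta_b)_i=\sqrt2f_a(X_i)1\{\ell_i=h\},$$

so we obtain the conditional law under $P_h$. The errors add up to at most $3\eta$.

*The test.* Given a test $D$ of $P_0$ against $P_L$, draw $h$ uniformly from $[L]$ and apply $D$ to the output. The advantage is at least

$$\frac1L\sum_{h=1}^L\{P_h(D=1)-P_{h-1}(D=1)\}-6\eta=\frac\alpha L-6\eta.\qquad∎$$

## C Proof of Proposition 1

Expand the likelihood ratio in products of the standardized entries $(T-\kappa)/\sqrt{\kappa(1-\kappa)}$. A product has a non-zero coefficient only if it takes one entry from each table in some edge set $F\subset H$, and these entries agree with a single labelling of the $v(F)$ vertices of $F$. The coefficient is then $N^{-v(F)}\{(1-\kappa)/\kappa\}^{|F|/2}$, and there are $N^{v(F)}$ labellings. The non-constant part of degree at most $D$ therefore has squared norm

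$$\sum_{F\subset H,\ 1\le|F|\le D}N^{-v(F)}\Big(\frac{1-\kappa}\kappa\Big)^{|F|}.\tag{12}$$

Let $v\le k^{\delta/2}$ and $r=\lceil4v/\delta\rceil$. For large $k$, the probability that some $v$ vertices of $H$ span at least $r$ edges is at most

$$k^v\Big(\frac{ev^2}{2r}\cdot3k^{-\delta}\Big)^r\le k^v(2k^{-\delta/2})^{4v/\delta}=(2^{4/\delta}/k)^v.$$

These bounds sum to $o(1)$. So with probability tending to one, each such vertex set spans at most $4v/\delta$ edges. The edge sets with a given vertex set of size $v$ then contribute at most $N^{-v}\kappa^{-4v/\delta}=N^{-3v/5}$ to (12). For $D\le k^{\delta/2}/2$, the sum (12) is at most $\sum_{v\ge2}(kN^{-3/5})^v=O(1/N)$. The Cauchy–Schwarz inequality completes the proof. ∎

## D Proof of Theorem 3

Take $\eta=k^{-2}$. We have $\log(1/\kappa)=2\mu^2$ and $\mu^2\ge4\log k\ge\log(m/\eta)$. The first condition in (5) follows because $1/2+\sqrt2<2$. The other two hold for large $k$ by the choice of $Q$ and $n$.

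If $L\le k^{c/2}$, any polynomial in $n$ and $p$ is $\exp\{O(k^{c/2}\log k)\}$. We may halt a test when $\|\mathbf Y\|>n$, an event of probability $o(1)$ under both $P_0$ and $P_L$. By Theorem 2 and Conjecture 1, the advantage $\alpha$ of any polynomial time test of $P_0$ against $P_L$ then satisfies

$$\alpha\le L(k^{-c}+6\eta)+o(1)=o(1).\tag{13}$$

To build tests, draw $\xi\sim N(0,I)$ and set $\mathbf Y^\pm=(\mathbf Y\pm\xi)/\sqrt2$. Given $X$ and $a$, these vectors are independent, with identity covariance. Both have mean $\mathbf f_a$ under $P_L$ and mean zero under $P_0$.

**Part (b).** The basis functions in (4) are orthonormal and bounded by $2$, so $f_a^2\le4(k+m)Ef_a^2$. Since $(k+m)/n\to0$, Chebyshev's inequality gives

$$\|\mathbf f_a\|^2=(1+o_p(1))\,L(k\nu^2+m\mu^2)/4.\tag{14}$$

Apply the estimator to $(X,\mathbf Y^+)$. Let $w=\widehat{\mathbf f}/\|\widehat{\mathbf f}\|$, with $w=0$ if $\widehat{\mathbf f}=0$. Accept if $\langle w,\mathbf Y^-\rangle>\tau$, where $\tau=(Lm\mu^2)^{1/4}\to\infty$.

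The acceptance probability is $o(1)$ under $P_0$. Under $P_L$ it is at least $P(\langle w,\mathbf f_a\rangle\ge2\tau)-o(1)$. By (13), $\langle w,\mathbf f_a\rangle<2\tau$ with probability tending to one. On that event,

$$\|\widehat{\mathbf f}-\mathbf f_a\|^2\ge\|\mathbf f_a\|^2-4\tau^2.$$

The claim follows from (14) and $L\mu^2=\gamma\log p$.

**Part (a).** Apply Theorem 2 with $H$ a matching of $m$ edges on $2m$ vertices and with $\nu=0$. Keep $N,\kappa,\mu,Q,n$ and $\eta$ as before. Condition (5) still holds, with $2m$ in place of $k$, and now $f_a\in\mathcal S$. Summing (12) over all degrees shows that the chi-square divergence in the planted problem is at most

$$\{1+1/(\kappa N^2)\}^m-1=O(1/N).$$

Hence every test of $P_0$ against $P_L$, whatever its running time, has advantage at most $L\{O(N^{-1/2})+6\eta\}=o(1)$. The proof of (b) now applies to every estimator. The bound holds on average over $a$, and so it holds for some $a$.

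**Part (c).** Run the procedure on $(X,\mathbf Y^+)$. Accept if some selected predictor $j$ has

$$S_j=(2n)^{-1/2}\sum_i\psi(X_{ij})Y_i^->\nu\sqrt L/12.$$

The noise in $S_j$ is conditionally Gaussian with variance at most one. The acceptance probability under $P_0$ is therefore at most $p^{\gamma/300}e^{-L\nu^2/288}$, which tends to zero.

For $j=a_u$, the sum $\sum_i\psi(X_{ij})f_a(X_i)$ has mean $\nu\sqrt{Ln}/2$ and variance at most $L\nu^2(k+m)/2$. With probability at least $1-8k(k+m)/n$, it exceeds half its mean for every $u$. On that event the conditional mean of each $S_{a_u}$ is at least $\nu\sqrt L/6$. So the acceptance probability under $P_L$ is at least the probability of selecting a relevant predictor, minus $o(1)$. By (13), the latter probability tends to zero.

For the positive statement, let $\Delta$ be the minimum degree of $H$. Suppose that $a'_u|\ell\ne a_u|\ell$ for exactly $D$ pairs $(u,\ell)$. For each $u$ these levels form a final segment of $[L]$, so there are at most $(kq)^D\le Q^D$ such $a'$.

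At least $\Delta D/2$ pair sites have coefficient $\mu/(2\sqrt n)$ under $a$ and zero under $a'$. By (10),

$$\|\mathbf f_a-\mathbf f_{a'}\|^2\ge3\Delta D\mu^2/32.$$

Given the design, $a'$ fits at least as well as $a$ with probability at most $\exp(-\|\mathbf f_a-\mathbf f_{a'}\|^2/8)$. Since $\mu^2=\gamma\log Q$ and $\Delta\to\infty$, the union bound $\sum_{D\ge1}Q^{D(1-3\gamma\Delta/256)}$ tends to zero. ∎

## E Proofs of Corollaries 2 and 3

**Corollary 2.** Write $\mathbf f=\mathbf f_a$. For $s\ge1$, let $x_s$ minimize (8) with response $t\mathbf f+s\boldsymbol\epsilon$ and tuning parameter $s\lambda$. Put $u_s=(t\mathbf f-x_s)/s$. The optimality condition is $u_s+\boldsymbol\epsilon\in\lambda\,\partial\Omega_X(x_s)$.

Monotonicity of the subdifferential gives $\langle u_t-u_1,\ u_1-tu_t\rangle\ge0$. By the Cauchy–Schwarz inequality,

$$(t\|u_t\|-\|u_1\|)(\|u_t\|-\|u_1\|)\le0,$$

and so $\|u_t\|\le\|u_1\|$.

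Now $\|u_1\|$ is the error of the convex estimator at the signal $t\mathbf f$. On the other hand, $\|u_t\|$ is the error of $x_t/t$ as an estimator of $\mathbf f$, and $x_t/t$ is computed in polynomial time from $\mathbf f+\boldsymbol\epsilon$. Theorem 3(b) gives the lower bound.

If $t\ge n$, every non-zero block of $\theta^*$ at level $L$ has norm at least $t\mu/(2\sqrt n)\ge\sqrt n/2$. The error (11) is $o(1)$. Keeping the level $L$ sites whose estimated blocks have norm above one thus identifies the model, with probability tending to one. Least squares on that model has at most $2md^2$ parameters. ∎

**Corollary 3.** Take

$$L=\Big\lfloor\frac{\log N}{\log\log N}\Big\rfloor,\quad\eta=\frac1k,\quad\mu=\nu=\frac1{5\sqrt{\log k}},\quad Q=kN^3,\quad n=Q^3,\quad d=1.$$

Condition (5) holds for large $N$, and any polynomial in $n$ and $p$ is $N^{o(\log N)}$. By Theorem 2, every polynomial time test of $P_0$ against $P_L$ has advantage at most $L\{O(1/\log N)+6/k\}+o(1)=o(1)$. The proof of Theorem 3(b) then gives loss at least $Lm\mu^2/(5n)$.

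Since $k\log p=O(m)$, Theorem 1(a) gives loss $O(m\log k/n)$. The ratio is of order at least $L/\log^2k$, which is of order $\log n/(\log\log n)^3$. ∎
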